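# Exact $L_p$-Sampling in Two Passes, with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

For any fixed $p\ge 0$, we give a 2-pass algorithm which reads a stream of insertions and deletions defining a non-zero vector $a\in\{-M,\dots,M\}^n$, fails with probability at most $\delta$, and otherwise returns coordinate $i$ with probability *exactly* $|a_i|^p/F_p(a)$. There is no relative or additive error. The worst-case space, including all stored randomness, is $\mathrm{polylog}(nM)\log(1/\delta)$ bits for $p\le 2$, and $n^{1-2/p}$ times this for $p>2$. For non-integer $p$, the last step tosses coins of real bias. The zero-error samplers in the literature require non-negative coordinates and, for $p>1$, polynomial space.

More generally, let $g$ be any weight function with values in $\{0,\dots,\Delta\}$ and $g(0)=0$. Suppose some $r$-pass, $s$-bit turnstile algorithm can find a coordinate that carries $90\%$ of the total weight. Then one can sample exactly according to $g$ in two passes and $rs\cdot\mathrm{polylog}(nM\Delta)\log(1/\delta)$ bits. Both the second pass and the possibility of failure are necessary for exact $L_p$-sampling in small space.

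## 1 Introduction

A streaming algorithm reads a long input a few times and remembers little of it. Since the work of Alon, Matias, and Szegedy [1], it has been understood that such an algorithm must usually settle for approximate answers. This paper shows that when the answer is a random sample, no approximation is needed.

In the *turnstile model*, a vector $a\in\mathbb Z^n$ starts at $0$ and receives updates $(i,x)$, each adding a positive or negative integer $x$ to $a_i$. We assume that the final vector lies in $\{-M,\dots,M\}^n$. Given a weight function $g\ge0$ with $g(0)=0$, put $G=G(a)=\sum_i g(a_i)$. Monemizadeh and Woodruff [16] proposed the problem of returning $i$ with probability $g(a_i)/G$. The case $g(v)=|v|^p$, with $0^0=0$, is called $L_p$-sampling, and there $G=F_p(a)$.

We call an algorithm an *exact $g$-sampler with failure probability $\delta$* if it outputs a coordinate or FAIL, and for every stream:

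- there is a number $c\ge 0$ such that $\Pr[\text{output } i]=c\cdot g(a_i)$ for all $i$;
- if $G>0$, then $\Pr[\mathrm{FAIL}]\le\delta$.

Throughout, $\delta\le 1/2$. Our algorithms may toss fresh coins, but are charged for every random bit they keep. Space is measured in the worst case over the coins. We assume oracle access to $g$, and we do not optimize time.

For $p\in[0,2]$, the paper [16] gives a 1-pass $L_p$-sampler with relative error $\varepsilon$ and additive error $n^{-C}$. Its space was reduced in [3, 14]. Jayaram and Woodruff [12] removed the relative error, and later work treats $p>2$ [21] and update time [18, 22]. All of these samplers have an additive error. The paper [16] also states 2-pass and $O(\log n)$-pass samplers that it calls exact. However, their analysis conditions on the success of randomized subroutines, so it does not remove the additive error either.

The closest earlier work is that of Jayaram, Woodruff, and Zhou [13], who call zero-error samplers *truly perfect*. For insertion-only streams they extend reservoir sampling [20] to $L_p$, using about $n^{1-1/p}$ space when $1<p\le 2$. With more passes they allow deletions, provided the coordinates stay non-negative. Pettie and Wang [17] handle a class of concave weights in insertion-only streams, using a random oracle.

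For general turnstile streams, [13] proves that additive error $\gamma$ requires $\Omega(\min\{n,\log(1/\gamma)\})$ bits, which appears to rule out exact sampling. Their definition, however, includes a symbol distinct from FAIL that announces the zero vector, and their reduction from equality uses this symbol. An exact sampler as defined above simply fails on the zero vector. Our main theorem shows that a second pass then removes the error altogether.

**THEOREM 1.1.** *For any fixed $p\ge0$, there is a 2-pass exact $L_p$-sampler for turnstile streams with failure probability $\delta$. It uses $O(\log^{12}(nM)\log(1/\delta))$ bits if $p\le2$, and $O(n^{1-2/p}\log^{12}(nM)\log(1/\delta))$ bits if $p>2$. It returns $a_i$ along with $i$. For integer $p$ it needs only fair coins. For other $p$ it also tosses, at the end, coins of bias $|v|^p/\lceil |v|^p\rceil$ for integers $v\neq 0$.*

Some such coin is unavoidable, since a finite memory with fair coins produces only rational probabilities.

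The theorem extends to arbitrary weights, with no monotonicity, symmetry, or smoothness assumption. Say that an algorithm *finds $g$-dominant coordinates* if, whenever $g(a_i)\ge\frac9{10}G>0$, it outputs $i$ with probability at least $1/2$. Even a very crude sampler does this.

**THEOREM 1.2.** *Let $g:\{-M,\dots,M\}\to\{0,\dots,\Delta\}$ satisfy $g(0)=0$. Suppose an $r$-pass, $s$-bit algorithm, possibly with a random oracle, finds $g$-dominant coordinates on all turnstile streams of at most $5n^2$ updates of magnitude at most $M$. Then there is a 2-pass exact $g$-sampler with failure probability $\delta$ that uses fair coins, no random oracle, and $rs\cdot\mathrm{polylog}(nM\Delta)\log(1/\delta)$ bits.*

The sampler does not run the given algorithm. It needs only upper bounds on $rs$ and $\Delta$, and $g$ itself may be revealed after both passes.

Finally, the main features of Theorem 1.1 cannot be improved.

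**THEOREM 1.3.** *Consider an $r$-pass, $s$-bit exact $L_p$-sampler with failure probability $\delta$.*

*(a) If $r=1$, then $s\ge n/2$.*

*(b) For every $r$, we have $\delta\ge 2^{-2rs-1}-2^{-n}$.*

*(c) If $p>2$, $\delta\le 1/3$, and $M>(50n)^{1/p}$, then $rs=\Omega(n^{1-2/p})$.*

## 2 Applications

**2.1 Weighted Sampling with Deletions:** Cormode, Muthukrishnan, and Rozenbaum [10] asked for a way to sample $i$ with probability $|a_i|/\|a\|_1$ under insertions and deletions. The answer in [16] is approximate. Theorems 1.1 and 1.3 settle the exact version for general turnstile streams: it takes linear space in one pass and polylogarithmic space in two.

By restarting after each FAIL, we also get a sampler that never fails on a non-zero vector. It has the same worst-case space and makes at most $2/(1-\delta)$ passes in expectation. Its outputs can replace true samples in any computation, however many are drawn.

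**2.2 Heavy Hitters, Sampling, and Estimation:** Braverman and Ostrovsky [7] determined which increasing $g$ allow $G$ to be estimated in small space. Braverman, Chestnut, Woodruff, and Yang [6] extended this, for one and two passes, to all even $g$ outside a class of "nearly periodic" functions. Our results give an equivalence with no excluded class. Define the *cost* of a task as the least value of passes times space, on the streams of Theorem 1.2.

**THEOREM 2.1.** *For every $g:\{-M,\dots,M\}\to\{0,\dots,\Delta\}$ with $g(0)=0$, the following tasks have the same cost up to $\mathrm{polylog}(nM\Delta)$ factors:*

1. *finding $g$-dominant coordinates;*
2. *sampling within total variation distance $1/3$ when $G>0$;*
3. *estimating $G$ within a factor of $2$ with probability $2/3$;*
4. *exact sampling in two passes with $\delta=1/3$;*
5. *producing, in two passes, an estimate with mean exactly $G$ and variance at most $G^2/100$.*

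*Proof.* Task 1 yields tasks 4 and 5 by Theorems 1.2 and 4.2. Task 4 yields task 2, which yields task 1. Task 5 yields task 3 by Chebyshev's inequality.

To solve task 1 using task 3, split the coordinates according to each bit of their index. Estimate the weight of both sides, amplified by medians, and choose the heavier side for each bit. ♣

**2.3 Sampling without Shared Randomness:** Each of our passes computes only linear counters. Suppose Alice holds $y$, Bob holds $z$, and $a=y-z$. Alice sends the random seeds and her share of the first-pass counters. Bob completes that pass, and replies with the resulting state and his share of the second-pass counters.

In particular, given distinct $n$-bit strings, two messages of $\mathrm{polylog}(n)\log(1/\delta)$ bits and private coins suffice to fail with probability at most $\delta$ and otherwise output an exactly uniform position where the strings differ.

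## 3 2-Pass Exact Sampler

**3.1 Proof Overview.** We begin with subsampling and signed hashing, as in [8, 11, 16]. In the first pass we pick a random bucket of $2^k$ coordinates and try to identify its one large coordinate. This returns $i$ with probability $(2^k/n)(1-\psi)$, where $\psi$ is the probability that the other coordinates in the bucket of $i$ hide it. The difficulty is that $\psi$ is unknown and depends on $i$.

Once $i$ is known, we can test fresh buckets containing it in the second pass. Each test is a coin of bias $\psi$. In the manner of Karp and Luby [15], we use these coins to multiply the probability by $(1+\psi+\dots+\psi^{t-1})/t$. This replaces $1-\psi$ by $(1-\psi^t)/t$.

The remaining deficit $\psi^t$ is the real obstacle. We would like to make it up by a separate branch that guesses $i$ uniformly. That branch must then toss a coin whose bias is exactly $n$ times the deficit. This cannot be done with a bounded number of tosses of the $\psi$-coin. Moreover, $\psi$ need not be small, because the random estimate of the noise used to select $k$ may be wrong.

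So we consider the joint event that the noise estimate declares $a_i$ visible, and yet all $t$ buckets hide it. Our buckets are random affine subspaces of $\mathbb F_2^{\log n}$. Such a bucket, with $i$ removed, is a union of at most $\log n$ smaller affine subspaces, each of which is uniformly random subject to avoiding $i$. Hence a bucket through $i$ can play two roles. It can serve as a test, or it can supply a noise sample whose distribution does not depend on $i$.

The correcting branch measures many buckets through $i$, and assigns their roles only afterwards. It computes the probability $\varphi$, over the assignment, of the bad event. The mean of $\varphi$ is exactly the probability of that event. Furthermore, $\varphi$ is tiny *for every outcome of the measurements*, since the bad event requires noisy buckets to fill all the test roles while the noise samples reveal nothing. Thus $n\varphi$ is always a legitimate bias.

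The bound on $\varphi$ is the double-sampling argument of Vapnik and Chervonenkis [19], and replacing an indicator by its conditional mean is Rao–Blackwellization. Here the algorithm itself carries out the averaging.

We use this correction twice: once to obtain exactly known proposal probabilities, and once to allow for a wrong estimate of the largest weight.

**3.2 The Complete Proof.** Let $g$ take values in $\{0,\dots,\Delta\}$, with $g(0)=0$, and put $L=\log_2(nM\Delta)$. If $n<32$ we store the vector. Otherwise, by appending zero coordinates, assume $n=2^m$, and index the coordinates by $\mathbb F_2^m$.

A *flat* is an affine subspace. Every counter has the form
$$a(A,w)=\sum_{j\in A}(-1)^{\langle w,j\rangle}a_j$$
for a flat $A$ and a vector $w\in\mathbb F_2^m$. Describing $(A,w)$ takes $O(m^2)$ bits. The counter can be kept modulo $2nM+1$, so the length of the stream plays no role. For uniform $w$, the signs of distinct coordinates are uncorrelated, and hence
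$$\mathbf E_w[a(A,w)^2]=\sum_{j\in A}a_j^2.\tag{3.1}$$

Until Section 3.2.2, every random choice has rational probabilities whose denominators fit in the stated space. Each is implemented exactly by rejection sampling from fair bits.

**DEFINITION 3.1.** *A hull rule maps each list of integers in $[-nM,nM]$ to a set $W=-W\subseteq\mathbb Z$ that contains $0$ and every entry of the list. We write $\overline W$ for the set of sums of $m+2$ elements of $W$, and $H$ for an upper bound on the number of possible hulls.*

We use two rules.

- The *interval rule* returns the integers in $[-\rho,\rho]$, where $\rho$ is the largest absolute value in the list. Here $H=nM+1$.
- The *span rule* scans the list and keeps an entry if it is not a $\{-1,0,1\}$-combination of the entries already kept. It returns all $\{-1,0,1\}$-combinations of the kept entries. These entries have distinct subset sums, so their number $\kappa$ satisfies $2^\kappa\le 2\kappa nM+1$. Thus $\kappa=O(L)$ and $H=2^{O(L^2)}$.

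For both rules, $O(L^2)$ bits suffice to store $W$ and to test membership in $W$ or $\overline W$. Fix one of the rules, and set
$$\eta=\frac1{100n^2\Delta},\qquad t=\lceil\log_2(H/\eta)\rceil,\qquad N=8mt,\qquad Z=2(m+1)t.$$

**Buckets and Pieces.** A *seed* $\omega$ consists of a uniform ordered basis $b_1,\dots,b_m$ of $\mathbb F_2^m$ and an independent uniform vector $w$. For $0\le k\le m$, its *$k$-buckets* are the cosets of $\mathrm{span}(b_1,\dots,b_k)$. We decode a bucket one bit at a time, as in [9].

> **Decode**$(A,\omega,W)$, for a $k$-bucket $A$
>
> 1. For $c=1,\dots,k$, let $A_c$ be the half of $A$ on which the coefficient of $b_c$ is $0$.
> 2. Return the point of $A$ whose coefficient of $b_c$ is $1$ if $a(A_c,w)\in W$ and $0$ otherwise, for each $c\le k$.

This needs $k$ counters, and $W$ may be supplied after they are computed. For $k=0$ it returns the only point of $A$ and needs no hull.

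Fix $i$ and $k\ge 1$. The *pieces* of $\omega$ at $i$ are the $2k$ flats
$$P_c=i+b_c+\mathrm{span}(b_1,\dots,b_{c-1}),\qquad Q_c=i+b_c+\mathrm{span}(b_e: e\le k,\ e\ne c),$$
for $c=1,\dots,k$. Let $A$ be the $k$-bucket of $i$. The $P_c$ partition $A\setminus\{i\}$. Of the two halves $A_c$ and $A\setminus A_c$, the one that avoids $i$ is $Q_c$.

**LEMMA 3.1.** *If $a_i\notin\overline W$, and $a(P,w)\in W$ for every piece $P$, then* Decode *returns $i$ on the bucket of $i$.*

*Proof.* For each $c$, the half avoiding $i$ has its counter in $W$. The other half has counter
$$\pm a_i+\sum_{e=1}^k a(P_e,w)-a(Q_c,w).$$
If this were in $W$, then $a_i$ would be a sum of $k+2$ elements of $W$, and so would lie in $\overline W$. Hence $a(A_c,w)\in W$ exactly when $i\notin A_c$, and every bit is decoded correctly. ♣

**Calibration.** For $k\ge1$, a *$k$-draw* is generated as follows. Choose $j$ uniformly from the list consisting of $0,1,\dots,k-1$ and $k$ further copies of $k-1$. Return $a(A,w)$ for a uniform $j$-dimensional flat $A$ and an independent uniform $w$.

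A *$k$-calibration* is the hull of $N$ independent $k$-draws. It takes one pass, and its distribution does not refer to any particular coordinate.

A seed can also produce a draw through its pieces at $i$. To *designate* a value of the seed, choose one of the $2k$ pieces uniformly. Write it, as above, in the form $i+b_c+U$, and let $j=\dim U$. With probability $2^{j-m}$ return $a(i+U,w)$. Otherwise return $a(i+b_c+U,w)$.

**LEMMA 3.2.** *For every $i$, the designated value of a random seed is distributed as a $k$-draw. For a fixed seed, each piece has its own counter selected with probability at least $1/(4m)$.*

*Proof.* The dimensions of the pieces form the list in the definition of a $k$-draw. Fix the index of the chosen piece. Then $U$ is a uniform $j$-dimensional subspace, and given $U$, the vector $b_c$ is uniform outside $U$. So $i+b_c+U$ is uniform among the $2^{m-j}-1$ cosets that avoid $i$. Using $i+U$ with probability $2^{j-m}$ makes the coset uniform among all cosets. The vector $w$ is independent of it.

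The second statement holds because $j\le m-1$ and there are at most $2m$ pieces. ♣

**The Rare Event.** Consider the *ordinary experiment*, which generates a $k$-calibration $W$ and, independently, $t$ seeds $\omega_1,\dots,\omega_t$. Define the event

- $\mathcal M_i$: we have $a_i\notin\overline W$, and for none of the $t$ seeds does Decode return $i$ on the $k$-bucket of $i$.

> **Replay**$(i,k)$
>
> 1. Choose $N+t$ independent seeds. In one pass compute $a_i$, and for every seed and each of its pieces $i+b_c+U$, compute $a(i+b_c+U,w)$ and $a(i+U,w)$.
> 2. A random *arrangement* orders the seeds uniformly, and independently designates a value of each of the first $N$. Its outcome is $(W,\omega_1,\dots,\omega_t)$, where $W$ is the hull of the designated values and $\omega_1,\dots,\omega_t$ are the last $t$ seeds.
> 3. By enumerating all arrangements, compute the probability $\varphi$ that the outcome satisfies $\mathcal M_i$.
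> 4. Return $\varphi$. If $\varphi>0$, also return an outcome drawn conditionally on $\mathcal M_i$.

The counters of step 1 include both halves of the bucket of $i$ for every $c$. They therefore determine whether $\mathcal M_i$ holds for each arrangement. The probabilities of the arrangements have common denominator $(N+t)!\,(2kn)^N$, so steps 3 and 4 need only $O(NL)$ further bits. Whenever $\varphi=0$, the calling algorithm outputs FAIL.

**LEMMA 3.3.** *For every vector $a$ and every choice of seeds, $\varphi\le\eta$. Moreover, for every function $f$ of the outcome,*
$$\mathbf E_{\mathrm{Replay}}[\varphi\cdot f]=\mathbf E_{\mathrm{ordinary}}[\mathbf 1_{\mathcal M_i}\cdot f].\tag{3.2}$$

*Proof.* By Lemma 3.2, random seeds and an unconditioned random arrangement reproduce the ordinary experiment. Given the seeds, the mean of $\varphi f$ in Replay equals the mean of $\mathbf 1_{\mathcal M_i}f$ over an unconditioned arrangement. Averaging over the seeds gives (3.2).

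Now fix the seeds, and fix a possible hull $W$. Call a seed *noisy* if one of its pieces has its counter outside $W$, and let $y$ be the number of noisy seeds.

Suppose an arrangement has hull $W$ and satisfies $\mathcal M_i$. By Lemma 3.1, its last $t$ seeds are all noisy. This requires $y\ge t$ and has probability at most $(y/N)^t$. In addition, each of the other $y-t$ noisy seeds must designate a value in $W$. By Lemma 3.2, each does so with probability at most $1-1/(4m)$, independently.

Since $y^te^{-y/(4m)}\le(4mt/e)^t$, the probability of all this is at most
$$\left(\frac yN\right)^te^{-(y-t)/(4m)}\le\left(\frac{4mt}{eN}\right)^te^{t/(4m)}\le 2^{-t}.$$
Summing over the possible hulls gives $\varphi\le H2^{-t}\le\eta$. ♣

**Exact Proposals.** Let $\mathbf W=(W_1,\dots,W_m)$, where the $W_k$ are independent $k$-calibrations, and write $\Pr[\mathbf W]$ for its distribution. Define the *level* of a value $v$ by
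$$\ell(v)=\max\big(\{0\}\cup\{k: v\notin\overline{W_k}\}\big).$$

> **Propose**
>
> Choose $k\in\{0,\dots,m\}$ uniformly, and run one of the following branches, each with probability $1/2$. A branch that outputs nothing reports FAIL.
>
> *Search.*
> 1. In pass 1, compute $\mathbf W$, and decode a uniform $k$-bucket of a fresh seed using $W_k$. Call the result $i$.
> 2. Choose $q\in\{0,\dots,t-1\}$ uniformly. In pass 2, compute $a_i$, and decode the $k$-bucket of $i$ for $q$ fresh seeds using $W_k$.
> 3. If $\ell(a_i)=k$ and none of these $q$ decodings returns $i$, output $(i,a_i,\mathbf W)$.
>
> *Repair.*
> 1. If $k=0$, stop. Otherwise choose $i$ uniformly.
> 2. In pass 1, obtain $\varphi$ and $W_k$ from Replay$(i,k)$, and compute the other calibrations in the ordinary way.
> 3. If $\ell(a_i)=k$, output $(i,a_i,\mathbf W)$ with probability $2^k\varphi/t$.

The last probability is at most $n\eta\le1$. The space is $O(mNL^2)=O(tL^4)$ bits.

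**LEMMA 3.4.** *For every $a$, $i$, and $\mathbf W$,*
$$\Pr[\mathrm{Propose}\text{ outputs }(i,a_i,\mathbf W)]=\Pr[\mathbf W]\cdot\frac{2^{\ell(a_i)-m}}{Z}.$$

*Proof.* Only the choice $k=\ell(a_i)$ contributes. Let $\psi$ be the probability, over one seed, that decoding the $k$-bucket of $i$ with $W_k$ does not return $i$. Search contributes
$$\frac{\Pr[\mathbf W]}{2(m+1)}\cdot2^{k-m}(1-\psi)\cdot\frac1t\sum_{q=0}^{t-1}\psi^q=\Pr[\mathbf W]\,\frac{2^{k-m}}Z\,(1-\psi^t),$$
where the term $q=0$ equals $1$. If $k=0$, then $\psi=0$ and we are done.

If $k\ge1$, then $a_i\notin\overline{W_k}$. So in the ordinary experiment, $\mathcal M_i$ has probability $\psi^t$ given $W_k$. By (3.2), Repair contributes
$$\frac1{2(m+1)}\cdot\frac1n\cdot\frac{2^k}t\cdot\Pr[\mathbf W]\,\psi^t=\Pr[\mathbf W]\,\frac{2^{k-m}}Z\,\psi^t.$$
The two contributions add up to the claimed value. ♣

For a weight function $h$, put
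$$V_h(\mathbf W)=\max\Big\{1,\ \max_{|v|\le M}h(v)2^{m-\ell(v)}\Big\}.$$
To *filter by $h$* means to keep an output $(i,a_i,\mathbf W)$ with probability $h(a_i)2^{m-\ell(a_i)}/V_h(\mathbf W)$, and to FAIL otherwise. Filtering takes place after both passes. Summing Lemma 3.4 over $\mathbf W$ gives the following.

**COROLLARY 3.1.** Propose, *filtered by $h$, outputs $i$ with probability exactly $h(a_i)\cdot\mathbf E[1/V_h]/Z$, where the expectation is over ordinary calibrations.*

**3.2.1 Capping the weights.** Corollary 3.1 already gives the exact distribution. However, it rarely produces an output if $g$ is very large on values that do not occur in $a$. We therefore estimate the largest weight present, ignore larger weights, and correct for the chance that the estimate is too small.

Let $B\le n/2$ be a power of two, and put $k_0=m-\log_2B$. Each seed then has exactly $B$ buckets of dimension $k_0$.

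**DEFINITION 3.2.** *The function $g$ is $B$-tame, for a given hull rule, if the following holds for every $a\in\{-M,\dots,M\}^n$ and every $1\le k\le k_0$. With probability at least $1-1/(4m)$, a $k$-calibration $W$ satisfies*
$$g(v)\le 50\cdot2^{k-k_0}\,G(a)\quad\text{for all }v\in\overline W\text{ with }|v|\le M.\tag{3.3}$$

Given a $k_0$-calibration $W$ and $t$ seeds, decode all $B$ buckets of each seed, and let $J$ be the set of results. Define the *cap*
$$\tau=\max\big\{g(v):\ |v|\le M,\ \text{and } v\in\overline W\text{ or }v=a_j\text{ for some }j\in J\big\}.$$
One pass determines $J$, and a second determines $\tau$. By definition,
$$g(a_i)>\tau\quad\text{implies}\quad\mathcal M_i.\tag{3.4}$$
Let $g_\tau(v)=g(v)$ if $g(v)\le\tau$, and $g_\tau(v)=0$ otherwise.

> **Exact-Sampler**$(g,B)$
>
> Put $R=200BZ$. Run $R$ independent copies of Propose. In parallel, run one of the following branches, each with probability $1/2$. A branch that outputs nothing reports FAIL.
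>
> *Main.*
> 1. Compute $\tau$ from the ordinary experiment at $k_0$.
> 2. Filter the copies by $g_\tau$, and output the first result that is not FAIL.
>
> *Repair.*
> 1. Choose $i$ uniformly. In pass 1 run Replay$(i,k_0)$, also keeping the decoding counters for all buckets of its $N+t$ seeds. Compute a further independent tuple $\mathbf W'$ of ordinary calibrations.
> 2. In pass 2, compute the cap $\tau$ of the outcome returned by Replay.
> 3. Filter the copies by $g_\tau$. Let $X$ be the index of the first copy that does not FAIL, or $X=R$ if all do.
> 4. If $g(a_i)>\tau$, output $i$ with probability $\dfrac{n\,\varphi\, g(a_i)\,X}{Z\,V_{g_\tau}(\mathbf W')}$.

The last probability is at most $n\eta\Delta\cdot200B\le1$.

**THEOREM 3.1.** *For every $g$ as above and every $a$,* Exact-Sampler *outputs $i$ with probability exactly proportional to $g(a_i)$. It uses two passes and $O(Bt^2L^5)$ bits. If $g$ is $B$-tame and $G>0$, it produces an output with probability at least $1/8$.*

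*Proof.* For a fixed $\tau$, let $f_\tau$ be the probability that one filtered copy fails, and put
$$C_\tau=\frac{\mathbf E[1/V_{g_\tau}]}{Z}\,\big(1+f_\tau+\dots+f_\tau^{R-1}\big).$$
This number does not depend on $i$. By Corollary 3.1, the Main branch, when chosen, outputs $i$ with probability
$$g(a_i)\,\mathbf E_{\mathrm{ordinary}}\big[C_\tau\mathbf 1_{g(a_i)\le\tau}\big].$$

In the Repair branch, condition on $i$ and on the run of Replay. Then $X$ and $\mathbf W'$ are independent, and $\mathbf E[X]=1+f_\tau+\dots+f_\tau^{R-1}$. So this branch, when chosen, outputs $i$ with probability
$$g(a_i)\,\mathbf E_{\mathrm{Replay}}\big[\varphi\, C_\tau\mathbf 1_{g(a_i)>\tau}\big]=g(a_i)\,\mathbf E_{\mathrm{ordinary}}\big[C_\tau\mathbf 1_{g(a_i)>\tau}\big],$$
by (3.2) and (3.4). Altogether,
$$\Pr[\text{output }i]=g(a_i)\cdot\tfrac12\,\mathbf E_{\mathrm{ordinary}}[C_\tau],$$
which proves exactness.

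The copies of Propose use $R\cdot O(tL^4)=O(Bt^2L^5)$ bits. This dominates the $O(NBm)$ counters used for the cap.

Now let $g$ be $B$-tame and $G>0$, so that $G\ge 1$. By (3.3) at $k_0$, we have $\tau\le50G$ with probability at least $3/4$. By (3.4) and Lemma 3.3, we have $\tau\ge\max_ig(a_i)$ with probability at least $1-\eta$. So both hold with probability at least $1/2$. Fix such a $\tau$.

With probability at least $3/4$, an ordinary tuple $\mathbf W$ satisfies (3.3) for all $k\le k_0$. In that case, consider any $v$ with $|v|\le M$.

- If $\ell(v)\ge k_0$, then $g_\tau(v)2^{m-\ell(v)}\le\tau B\le50BG$.
- If $\ell(v)<k_0$, then $v\in\overline{W_{\ell(v)+1}}$, and (3.3) gives $g(v)2^{m-\ell(v)}\le100BG$.

Thus $V_{g_\tau}\le100BG$. Since $\sum_ig_\tau(a_i)=G$, Corollary 3.1 shows that each filtered copy succeeds with probability at least $\frac34\cdot\frac1{100BZ}\ge\frac1R$. Some copy therefore succeeds with probability at least $1/2$. Accounting for the choice of branch and of $\tau$ gives $1/8$. ♣

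Taking the first output of $O(\log(1/\delta))$ independent runs preserves exactness and reduces the failure probability to $\delta$. In what follows, if the required $B$ exceeds $n/2$, we store the whole vector instead, which fits in the same bound.

**3.2.2 The case of $L_p$.**

*Proof. [of Theorem 1.1]* Use the interval rule and $g(v)=\lceil|v|^p\rceil$, so that $|v|^p\le g(v)\le2|v|^p$. Here $L=O(\log(nM))$, $t=O(L)$, and $N=O(L^2)$. The flat of a $k$-draw contains each coordinate with probability at most $2^{k-m}=2^{k-k_0}/B$.

Suppose $0<p\le2$. By (3.1) and concavity,
$$\mathbf E_w|a(A,w)|^p\le\Big(\sum_{j\in A}a_j^2\Big)^{p/2}\le\sum_{j\in A}|a_j|^p.$$
The outer inequality is also clear for $p=0$. Apply Markov's inequality to the sum over the $N$ draws. With probability at least $1-1/(4m)$, the radius $\rho$ of the hull satisfies $\rho^p\le4mN\,2^{k-k_0}F_p/B$. Every $v\in\overline W$ has $|v|\le(m+2)\rho$. Hence (3.3) holds once $B\ge4mN(m+2)^2$.

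Suppose $p>2$, and take $B\ge4mN(m+2)^2n^{1-2/p}$. Use the same argument with exponent $2$, together with Hölder's inequality $F_2\le n^{1-2/p}F_p^{2/p}$. With probability at least $1-1/(4m)$, every $v\in\overline W$ has $v^2\le2^{k-k_0}F_p^{2/p}$. As $k\le k_0$, this gives $|v|^p\le2^{k-k_0}F_p$, and (3.3) again holds.

So $B=O(L^5)$ in the first case and $B=O(n^{1-2/p}L^5)$ in the second. By Theorem 3.1, one run uses $O(BL^7)$ bits. Accept its output with probability $|a_i|^p/g(a_i)\ge1/2$. The result is exactly proportional to $|a_i|^p$, and $O(\log(1/\delta))$ independent runs complete the proof. ♣

## 4 Extensions

**4.1 Arbitrary Weight Functions:** We show that an algorithm for finding dominant coordinates forces $g$ to be tame. The proof extracts a Hilbert space metric from a protocol. It follows the information statistics method of Bar-Yossef, Jayram, Kumar, and Sivakumar [5], as developed for metrics in [2, 4]. For a distribution $\pi$, let $\sqrt\pi$ denote the unit vector of square roots of its probabilities.

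**THEOREM 4.1.** ([5]) *(i) If $\beta$ is a uniform bit and $\Pi$ has distribution $\pi_\beta$, then $I(\beta;\Pi)\ge\frac12\|\sqrt{\pi_0}-\sqrt{\pi_1}\|^2$, with information measured in bits.*

*(ii) If $\pi_{y,z}$ is the transcript distribution of a private-coin two-party protocol on inputs $y,z$, then $\|\sqrt{\pi_{y,z}}-\sqrt{\pi_{y',z}}\|^2\le2\|\sqrt{\pi_{y,z}}-\sqrt{\pi_{y',z'}}\|^2$.*

*(iii) The total variation distance between $\pi$ and $\pi'$ is at most $\|\sqrt\pi-\sqrt{\pi'}\|$.*

In the next lemma, $n\ge32$ is the dimension before any padding, and $g$ need not be integer-valued.

**LEMMA 4.1.** *Suppose an algorithm as in Theorem 1.2 exists, and put $s'=2rs+\lceil\log_2(n+1)\rceil$. For every $a\in\{-M,\dots,M\}^n$ and $\lambda\in(0,1]$, there is a finite measure $\mu$ on $[-\pi,\pi]$ for which*
$$d(v)=\Big(\int|1-e^{\mathrm i\theta v}|^2\,d\mu(\theta)\Big)^{1/2}$$
*has the following properties:*

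1. *$\lambda\sum_jd(a_j)^2\le9s'$;*
2. *$d(v)^2>1/50$ whenever $|v|\le M$ and $g(v)>50\lambda G(a)$.*

*Proof.* Alice inserts a vector $y$ and Bob subtracts a vector $z$. By exchanging memory states, they simulate the algorithm with a transcript $\Pi$ of at most $s'$ bits, including the output. Any random oracle becomes a public random string $\xi$.

Let $\mathcal I=\{1,\dots,2nM\}$. Independently for each position $j$, choose:

- a value $v_j$, which is a uniformly chosen entry of $a$ with probability $\lambda$, and $0$ otherwise;
- a uniform $u_j\in\mathcal I$;
- a uniform owner, Alice or Bob;
- a uniform bit $\beta_j$.

If $\beta_j=1$, set $(y_j,z_j)=(u_j+v_j,u_j)$. If $\beta_j=0$, set it to $(u_j,u_j)$ when Alice is the owner, and to $(u_j+v_j,u_j+v_j)$ when Bob is. Thus $y_j-z_j=\beta_jv_j$, and only the owner's input depends on $\beta_j$. The stream needs at most $2n(2n+1)\le5n^2$ updates of magnitude at most $M$.

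Let $D_j$ consist of $v_j$, $u_j$, and the owner. Let $f_j(x,x')$ be the square root of the joint distribution of $(\xi,D_{-j},\Pi)$ when position $j$ is set to $(x,x')$ and the others are random as above. If $\xi$ is infinite, we take densities with respect to its law. Given $\xi$ and $D_{-j}$, each owner can generate its bits privately. So Theorem 4.1(ii) applies under this conditioning, and by averaging it applies to $f_j$.

For $|v|\le M$, define
$$e(v)=\mathbf E_{j,u}\,\|f_j(u+v,u+v)-f_j(u,u)\|^2,$$
where $j\in[n]$ and $u\in\mathcal I$ are uniform.

*An upper bound on $e$.* The bits $\beta_j$ are independent given $D$ and $\xi$, so $\sum_jI(\beta_j;\Pi\mid D,\xi)\le s'$. By Theorem 4.1(i), the $j$-th term is at least
$$\tfrac14\,\mathbf E\Big[\|f_j(u_j,u_j)-f_j(u_j+v_j,u_j)\|^2+\|f_j(u_j+v_j,u_j)-f_j(u_j+v_j,u_j+v_j)\|^2\Big].$$
By the triangle inequality, this is at least $\frac18\mathbf E\|f_j(u_j,u_j)-f_j(u_j+v_j,u_j+v_j)\|^2$. Summing over positions gives
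$$\lambda\sum_je(a_j)\le8s'.\tag{4.1}$$

*A lower bound on $e$.* Suppose $g(v)>50\lambda G(a)$, and set position $j$ to $(u+v,u)$. The other positions have expected total weight at most $\lambda G(a)/2<g(v)/100$. By Markov's inequality, their weight is at most $g(v)/9$ with probability at least $0.91$, and then $j$ is dominant. So the output is $j$ with probability at least $0.45$.

Now set position $j$ to $(u,u)$ with $u$ uniform. This is our input distribution conditioned on an event of probability $1/4$, namely that Alice owns $j$ and $\beta_j=0$. So the output is $j$ with at most four times its unconditional probability. On average over $j$, this is at most $4/n\le1/8$.

By Theorem 4.1(iii), $\mathbf E_{j,u}\|f_j(u+v,u)-f_j(u,u)\|\ge0.3$. Jensen's inequality and Theorem 4.1(ii) then give
$$e(v)\ge0.045.\tag{4.2}$$

*The metric.* Put $\Phi_j(u)=f_j(u,u)$ for $u\in\mathcal I$, and $\Phi_j(u)=0$ for all other integers. For $v\in\mathbb Z$, define
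$$d(v)^2=\frac1{n|\mathcal I|}\sum_j\sum_{u\in\mathbb Z}\|\Phi_j(u+v)-\Phi_j(u)\|^2.$$
By Parseval's identity, $d$ has the required form.

For each $j$, at most $2|v|$ terms have exactly one of $u,u+v$ in $\mathcal I$, and each such term equals $1$. Also, two non-negative unit vectors have squared distance at most $2$. Therefore, for $|v|\le M$,
$$e(v)/2\le d(v)^2\le e(v)+1/n.$$
The two properties now follow from (4.1) and (4.2). ♣

**LEMMA 4.2.** *Under the hypothesis of Theorem 1.2, there is a bound $B_0=O(s'L^7)$ such that $g$ is $B$-tame for the span rule whenever $B$ is a power of two with $B_0\le B\le n/2$.*

*Proof.* Fix $a$ and $k\le k_0$, and apply Lemma 4.1 with $\lambda=2^{k-k_0}$. The function $d$ is even and subadditive, and $d(0)=0$.

Let $[x]\in[-\pi,\pi)$ be the representative of $x$ modulo $2\pi$. We have $|1-e^{\mathrm ix}|\le|x|$ and $|[x]|\le\frac\pi2|1-e^{\mathrm ix}|$. Since the signs are uncorrelated,
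$$\mathbf E_w\big|1-e^{\mathrm i\theta a(A,w)}\big|^2\le\mathbf E_w\Big(\sum_{j\in A}(-1)^{\langle w,j\rangle}[\theta a_j]\Big)^2=\sum_{j\in A}[\theta a_j]^2\le3\sum_{j\in A}|1-e^{\mathrm i\theta a_j}|^2.$$
Integrate over $\theta$ and average over $A$. A $k$-draw $x$ then satisfies
$$\mathbf E[d(x)^2]\le3\cdot\frac\lambda B\sum_jd(a_j)^2\le\frac{27s'}B.$$
So, with probability at least $1-1/(4m)$, the sum of $d(x)^2$ over the $N$ draws is at most $108mNs'/B$.

Every $v\in\overline W$ is a combination of $\kappa=O(L)$ draws with integer coefficients of magnitude at most $m+2$. By subadditivity and the Cauchy–Schwarz inequality,
$$d(v)^2\le(m+2)^2\kappa\cdot108mNs'/B.$$
Since $N=O(L^3)$, this is at most $1/50$ for $B\ge B_0=O(s'L^7)$. Property 2 of Lemma 4.1 then gives (3.3). ♣

*Proof. [of Theorem 1.2]* Combine Lemma 4.2 with Theorem 3.1, where now $t=O(L^2)$. After repetition, the space is $O(s'L^{16}\log(1/\delta))$ bits. ♣

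**4.2 Unbiased Estimation from Sampling:** Since the proposal probabilities are known exactly, dividing by them gives an estimator with no bias.

**THEOREM 4.2.** *Under the hypothesis of Theorem 1.2, for every $\varepsilon\in(0,1)$ there is a 2-pass algorithm whose output is non-negative, has mean exactly $G$, and has variance at most $\varepsilon^2G^2$. It uses no random oracle and $\varepsilon^{-2}rs\cdot\mathrm{polylog}(nM\Delta)$ bits.*

*Proof.* Take $B$ from Lemma 4.2 and run Propose. Let $Y=Zg(a_i)2^{m-\ell(a_i)}$ if it outputs $(i,a_i,\mathbf W)$, and $Y=0$ if it fails. By Lemma 3.4,
$$\mathbf E[Y]=G,\qquad\mathbf E[Y^2]=Z\sum_ig(a_i)^2\,\mathbf E\big[2^{m-\ell(a_i)}\big],$$
where the last expectation is over ordinary calibrations.

Fix $i$ with $g(a_i)>0$. Let $k^*$ be the largest $k\in\{1,\dots,k_0\}$ with $50\cdot2^{k-k_0}G<g(a_i)$, or $0$ if there is none. Then $k^*<k_0$, and maximality gives $2^{m-k^*}\le100BG/g(a_i)$.

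For each $1\le k\le k^*$, tameness gives $a_i\notin\overline{W_k}$ with probability at least $3/4$, and these events are independent. Hence $\Pr[\ell(a_i)\le k^*-j]\le4^{-j}$ for $j\ge0$. It follows that $\mathbf E[2^{m-\ell(a_i)}]\le2\cdot2^{m-k^*}$, and so $\mathbf E[Y^2]\le200BZG^2$.

The average of $\lceil200BZ/\varepsilon^2\rceil$ independent copies has the required properties. ♣

**4.3 Lower Bounds:** Part (b) below is a form of the equality reduction of [13]. Part (c) is the sampling version of the bound of [5].

*Proof. [of Theorem 1.3]* (a) Insert a uniform $y\in\{0,1\}^n$, and let $\sigma$ be the resulting memory state. Let $K(\sigma)$ be the set of positions on which all strings that reach $\sigma$ with positive probability agree.

Fix $i$, and continue the stream by subtracting $z$, where $z$ is $y$ with bit $i$ flipped. The sampler outputs $i$ with probability at least $1/2$. If $i\notin K(\sigma)$, then some $y'$ reaching $\sigma$ has $y'_i=z_i$. An exact sampler never outputs a zero coordinate, so it cannot output $i$ from $\sigma$ on this continuation.

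Hence $\Pr[i\in K(\sigma)]\ge1/2$ for every $i$. The entropy of $y$ given $\sigma$ is therefore at most $n-\mathbf E|K(\sigma)|\le n/2$, so $s\ge n/2$.

(b) Run the sampler on $y-z$ for $y,z\in\{0,1\}^n$. This gives a protocol of at most $2rs+1$ bits that reports whether the sampler fails. With probability one over the coins, it fails on every pair $(y,y)$.

Fix the coins, and group the strings $y$ by the transcript on $(y,y)$. By the rectangle property, the protocol also fails on $(y,z)$ whenever $y$ and $z$ are in the same group. Such pairs form at least a $2^{-2rs-1}$ fraction of all pairs, while equal pairs form a $2^{-n}$ fraction. Averaging over the coins gives $\delta\ge2^{-2rs-1}-2^{-n}$.

(c) The sampler finds dominant coordinates. Apply Lemma 4.1 to the all-ones vector with $\lambda=1$, and take $v=\lfloor(50n)^{1/p}\rfloor+1\le M$. Then
$$1/50<d(v)^2\le v^2d(1)^2\le9v^2s'/n.$$
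Hence $s'=\Omega(n^{1-2/p})$, and so $rs=\Omega(n^{1-2/p})$. ♣

## References

[1] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, In STOC, 1996.

[2] A. Andoni, T. S. Jayram, and M. Pătraşcu, *Lower bounds for edit distance and product metrics via Poincaré-type inequalities*, In SODA, 2010.

[3] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, In FOCS, 2011.

[4] A. Andoni, R. Krauthgamer, and I. Razenshteyn, *Sketching and embedding are equivalent for norms*, In STOC, 2015.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. Syst. Sci., 68(4):702–732, 2004.

[6] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang, *Streaming space complexity of nearly all functions of one variable on frequency vectors*, In PODS, 2016.

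[7] V. Braverman and R. Ostrovsky, *Zero-one frequency laws*, In STOC, 2010.

[8] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theor. Comput. Sci., 312(1):3–15, 2004.

[9] G. Cormode and S. Muthukrishnan, *What's hot and what's not: tracking most frequent items dynamically*, In PODS, 2003.

[10] G. Cormode, S. Muthukrishnan, and I. Rozenbaum, *Summarizing and mining inverse distributions on data streams via dynamic inverse sampling*, In VLDB, 2005.

[11] P. Indyk and D. P. Woodruff, *Optimal approximations of the frequency moments of data streams*, In STOC, 2005.

[12] R. Jayaram and D. P. Woodruff, *Perfect $L_p$ sampling in a data stream*, In FOCS, 2018.

[13] R. Jayaram, D. P. Woodruff, and S. Zhou, *Truly perfect samplers for data streams and sliding windows*, In PODS, 2022.

[14] H. Jowhari, M. Sağlam, and G. Tardos, *Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems*, In PODS, 2011.

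[15] R. M. Karp and M. Luby, *Monte-Carlo algorithms for enumeration and reliability problems*, In FOCS, 1983.

[16] M. Monemizadeh and D. P. Woodruff, *1-pass relative-error $L_p$-sampling with applications*, In SODA, 2010.

[17] S. Pettie and D. Wang, *Universal perfect samplers for incremental streams*, In SODA, 2025.

[18] W. Swartworth, D. P. Woodruff, and S. Zhou, *Perfect $L_p$ sampling with polylogarithmic update time*, In FOCS, 2025.

[19] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16(2):264–280, 1971.

[20] J. S. Vitter, *Random sampling with a reservoir*, ACM Trans. Math. Softw., 11(1):37–57, 1985.

[21] D. P. Woodruff, S. Xie, and S. Zhou, *Perfect sampling in turnstile streams beyond small moments*, arXiv:2504.07237, 2025.

[22] D. P. Woodruff and S. Zhou, *Fast perfect $L_2$ sampling*, arXiv:2610.38860, 2026.
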